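# Sort and Snip: A Short Proof That Fences Are Futile for the Linear Ordering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newman and Vempala showed that the standard relaxations of the linear ordering problem keep their integrality gap of 2 after adding all $k$-fence constraints and the $k$-Möbius ladder constraints with $k\le 7$. With ladders of every size, they obtained the lower bound $\frac{33}{17}$. We give a short, self-contained proof that the gap is 2 with all of these fences and ladders at once. (As in their paper, weights are nonnegative and ladders are built from 4-cycles.) The fractional solution is given by one formula, and its feasibility follows from one lemma and a count of 4-cycles.

## 1 Introduction

In the *linear ordering* problem, the edges of a complete directed graph carry nonnegative weights. We must order the vertices so that the *forward* edges, those whose tail comes before their head, are as heavy as possible. An ordering and its reverse together collect every edge, so the optimum is at least half the total weight. A relaxation improves on this estimate in the worst case only if its integrality gap is below 2.

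Grötschel, Jünger, and Reinelt [3, 4] strengthened the standard linear programs with *fence* and *Möbius ladder* constraints. The main theorem of Newman and Vempala [6] is that the gap is still 2 with all fences and all $k$-ladders for $k\le7$, and is at least $\frac{33}{17}$ with $k$-ladders for all $k$. They assign values by shortest paths in a randomly oriented graph of large girth, analyze how these paths can meet inside a 3-ladder, and reach larger fences by induction. Their proofs for 5- and 7-ladders are omitted, and they note that their solution may violate 9-ladders. (Their paper also contains a separate hardness result, which we do not treat.)

Later, Charikar, Makarychev, and Makarychev [1] obtained a gap of $2-\epsilon$ against all valid constraints with support at most $n^{\delta}$, for some $\delta=\delta(\epsilon)>0$. The value 2 for all fences and ladders can be deduced from that much more general result: mix their solution with a little of the all-$\frac12$ vector, and handle large $k$ by the counting in Sections 3.2 and 3.3. That route, however, passes through Sherali–Adams gaps for maximum cut, then gaps for unique games, and then a reduction to the maximum acyclic subgraph problem.

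In this paper, we prove directly that the gap is 2 with all fences and all ladders of [6]. Section 2 recalls the relaxations and constructs the graph. In Section 3, we define a fractional solution with the following property: on any cycle of value less than 1, however its edges are directed, the solution is *exactly* an average of linear orderings. A fence or ladder spanned by such a cycle needs no further checking, and for the others it suffices to add up 4-cycles. There is no induction and no analysis of how paths meet.

Several ingredients come from [6]: the randomly oriented graph, the sum over the 4-cycles of a ladder (Lemma 3 there), and the tree that is covered twice by shortest paths (Lemma 5 there). We prove all of them here. Building local distributions by cutting tree edges at random is an idea from lower bounds for maximum cut [1, 2], whose techniques have also been applied to a digraph ordering problem [5]. What we add is the assignment rule, its exact realization with at most one cut (Lemma 2), and the averaging argument for fences.

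## 2 Standard LP Relaxations

This section fixes notation and constructs graphs of large girth in which no ordering collects much more than half of the edges. The *value* of an edge set $S$ is $x(S)=\sum_{(u,v)\in S}x_{uv}$.

### 2.1 LP₁ and LP₂

Both relaxations maximize $\sum w_{uv}x_{uv}$ over variables $0\le x_{uv}\le1$. The first, $LP_1$, has a variable for each edge of the input graph and the *cycle constraints*
$$x(Z)\le |Z|-1\qquad\text{for every directed cycle } Z.$$
The second, $LP_2$, has a variable for each ordered pair of distinct vertices, the equations $x_{uv}+x_{vu}=1$, and the cycle constraints for 3-cycles. Our solution will satisfy these equations and all cycle constraints of the complete directed graph, so it will serve for both programs.

### 2.2 Integrality Gap

The *integrality gap* is the supremum, over all instances with nonnegative weights not all zero, of the fractional optimum divided by the integral optimum. Since $x_{uv}\le 1$, it is at most 2, and adding valid constraints cannot increase it. For the lower bound we need the following graphs.

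**Lemma 1.** *For every integer $r\ge2$, there is an orientation $G=(V,E)$ of a simple graph of girth at least $2r$, with $E\neq\emptyset$, such that every ordering of $V$ has at most $(1+\frac1r)\frac{|E|}{2}$ forward edges in $E$.*

*Proof.* Let $D\ge2$ be an integer and let $n=D^{2r}$. Take an edge-maximal graph on $n$ vertices with degrees at most $D$ and no cycle shorter than $2r$. Any two vertices of degree less than $D$ are within distance $2r-2$, since otherwise we could join them. So there are at most $1+D+\dots+D^{2r-2}\le n/2$ such vertices, and the graph has $m\ge nD/4$ edges.

Orient the edges by independent fair coins. For a fixed ordering, the number $B$ of forward edges is binomial with parameters $m$ and $\frac12$. Apply the Chernoff–Hoeffding bound $\Pr[B\ge m/2+t]\le e^{-2t^2/m}$ with $t=m/(2r)$. The probability that some ordering has too many forward edges is then at most
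$$n^n e^{-m/(2r^2)}\le \exp\Big(n\Big(2r\ln D-\frac{D}{8r^2}\Big)\Big),$$
which is less than 1 for large $D$. □

## 3 Augmented LP Relaxations

Let $k\ge3$, and take $2k$ distinct vertices $a_i,b_i$ of the complete directed graph, with indices modulo $k$. Let $Y$ be the set of *up* edges $(b_i,a_i)$, and let $X$ be the set of *down* edges $(a_i,b_j)$ with $i\ne j$.

- The *$k$-fence* is $F=X\cup Y$. Its constraint is $x(F)\le k^2-k+1$. (For $k\le2$, this would be just a bound or a cycle constraint.)
- For odd $k$, the *$k$-Möbius ladder* $M$ consists of $Y$ and the $2k$ down edges $(a_i,b_{i\pm1})$. Its constraint is $x(M)\le 3k-\frac{k+1}{2}$.

Reversing all edges of a directed cycle, ladder, or fence gives another of the same kind. So when $x_{uv}+x_{vu}=1$ for all pairs, the three families of constraints are equivalent to the families
$$x(Z)\ge1,\qquad x(M)\ge\frac{k+1}{2},\qquad x(F)\ge k-1. \tag{1}$$
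We work with this form. For $i\neq j$, let $Q_{ij}=Q_{ji}$ denote the directed 4-cycle $a_i\to b_j\to a_j\to b_i\to a_i$.

We recall why the 0/1 vector of forward edges of a linear ordering satisfies (1). Every directed cycle has a forward edge. Each edge of a ladder lies in at most two of its $k$ cycles $Q_{i,i+1}$, so at least $\lceil k/2\rceil$ of its edges are forward. In a fence with $t$ backward up edges, each pair of them forces a different forward down edge in the corresponding $Q_{ij}$. This gives at least $k-t+\binom t2\ge k-1$ forward edges.

Call $x$ *realizable* on a vertex set $S$ if some random linear ordering of $S$ has $\Pr[u\text{ precedes }v]=x_{uv}$ for all distinct $u,v\in S$. In that case, by taking expectations, $x$ satisfies every constraint in (1) whose vertices lie in $S$.

### 3.1 The Bad Example

Fix $r\ge2$ and a graph $G=(V,E)$ from Lemma 1. Paths and distances in $G$ ignore the directions of the edges. Let $d(u,v)$ be the distance, possibly infinite, and define the metric
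$$\rho(u,v)=\min\{1,\ d(u,v)/r\}.$$
If $d(u,v)<r$, then by the girth condition exactly one path of length less than $r$ joins $u$ to $v$. Walk along it from $u$ to $v$, counting $+1$ for each edge traversed in its own direction and $-1$ for each other edge. Let $\sigma(u,v)\in\{-1,0,1\}$ be the sign of the total. If $d(u,v)\ge r$, let $\sigma(u,v)=0$.

**Edge Assignment Rule:** for all distinct $u,v\in V$,
$$x_{uv}=\frac12+\frac{1-\rho(u,v)}{2}\,\sigma(u,v).$$

It is immediate that
$$x_{uv}+x_{vu}=1,\qquad \frac{\rho(u,v)}{2}\le x_{uv}\le 1,\qquad x_{uv}=1-\frac1{2r}\ \text{ for }(u,v)\in E. \tag{2}$$

A *tour* of a set $S\subseteq V$ is a set of edges of the complete directed graph that, with directions ignored, forms a cycle with vertex set $S$.

**Lemma 2.** *If $S$ has a tour $C$ with $x(C)<1$, then $x$ is realizable on $S$.*

*Proof.* By (2), $\sum_{(u,v)\in C}\rho(u,v)<2$. By the triangle inequality, each term is at most the sum of the others, so each term is less than 1. Thus $\rho=d/r$ on $C$, and joining consecutive vertices of $C$ by shortest paths gives a closed walk in $G$ of length less than $2r$. By the girth condition, the edges of this walk form a tree $T$, which contains $S$. The walk uses every edge of $T$ at least twice, so $T$ has fewer than $r$ edges. In particular, for any $u,v\in S$, the path joining them in $T$ is the one that defines $d(u,v)$ and $\sigma(u,v)$.

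Since $T$ is a tree, we can give its vertices heights $h$ with $h(q)=h(p)+1$ for each directed edge $(p,q)$ of $T$. Then $\sigma(u,v)$ is the sign of $h(v)-h(u)$. Order $S$ in two steps, using independent random choices.

1. *Sort.* List $S$ by increasing height, breaking ties uniformly at random.
2. *Snip.* Select at most one edge of $T$, each edge having probability exactly $1/r$. This is possible because $T$ has fewer than $r$ edges. If $e$ is selected, pick one of the two components of $T-e$ by a fair coin, and move its vertices in $S$ to the front of the list. Keep the order within each component.

The snip separates $u$ from $v$ with probability $d(u,v)/r=\rho(u,v)$. If it does, the coin decides their order, and otherwise the sort does. Therefore
$$\Pr[u\text{ precedes }v]=\rho(u,v)\cdot\frac12+\big(1-\rho(u,v)\big)\cdot\frac{1+\sigma(u,v)}{2}=x_{uv}.\qquad\square$$

**Corollary 1.** *Every directed cycle $Z$ of the complete directed graph on $V$ has $x(Z)\ge1$.*

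*Proof.* For 2-cycles this is (2). A longer cycle is a tour of its own vertex set. If its value were less than 1, then $x$ would be realizable on that set by Lemma 2, which forces $x(Z)\ge1$. □

### 3.2 Möbius Ladders

**Lemma 3.** *For every odd $k\ge3$, every $k$-ladder $M$ has $x(M)\ge\frac{k+1}{2}$.*

*Proof.* Since $k$ is odd, the down edges of $M$ form a tour $C$ of all $2k$ vertices, namely $a_1,b_2,a_3,b_4,\dots$. If $x(C)<1$, then $x$ is realizable on these vertices by Lemma 2, and we are done. Suppose that $x(C)\ge1$. Summing Corollary 1 over the $k$ cycles $Q_{i,i+1}$ gives $2x(Y)+x(C)\ge k$. Adding the two inequalities gives $2x(M)\ge k+1$. □

### 3.3 Fence Constraints

**Lemma 4.** *For every $k\ge3$, every $k$-fence $F$ has $x(F)\ge k-1$.*

*Proof.* By Lemma 2, we may assume that every tour of the $2k$ vertices has value at least 1. The down edges $(a_i,b_{i+1})$ and $(a_i,b_{i+2})$ form one such tour, namely $b_1,a_0,b_2,a_1,b_3,\dots$. Apply a uniformly random permutation to the indices, the same for the $a$'s and the $b$'s. The result is again a tour, and each of its $2k$ edges is uniformly distributed over the $k(k-1)$ down edges. Taking its expected value,
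$$\frac{2k}{k(k-1)}\,x(X)\ge1,\qquad\text{that is,}\qquad x(X)\ge\frac{k-1}{2}.$$
Summing Corollary 1 over all the cycles $Q_{ij}$ gives $(k-1)\,x(Y)+x(X)\ge\binom k2$. Adding $k-2$ times the bound on $x(X)$, we get
$$(k-1)\,x(F)\ \ge\ \frac{k(k-1)}2+\frac{(k-2)(k-1)}{2}\ =\ (k-1)^2.\qquad\square$$

**Theorem 1.** *For nonnegative weights, $LP_1$ and $LP_2$ have integrality gap 2, even when augmented simultaneously with the $k$-fence constraints for all $k$ and the $k$-Möbius ladder constraints defined above for all odd $k\geq 3$.*

*Proof.* Take $G$ and $x$ as in Section 3.1, with weight 1 on the edges of $E$ and weight 0 elsewhere. By (2), Corollary 1, and Lemmas 3 and 4, $x$ is feasible for both augmented programs, and its objective value is $(1-\frac1{2r})|E|$. By Lemma 1, the gap is at least
$$\frac{1-\frac1{2r}}{\frac12\left(1+\frac1r\right)}=2-\frac{3}{r+1}.$$
This tends to 2 as $r$ grows, matching the upper bound of Section 2.2. □
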